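# A WEYL LAW FOR OPTIMAL ALTERNATING DIRECTION IMPLICIT PARAMETERS OF NONNORMAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal matrices, the best convergence rate of the alternating direction implicit (ADI) method is governed by a conformal modulus. We prove a counterpart for nonnormal matrices. We consider sequences of accretive matrices for which the norms of matrix functions vary slowly under imaginary shifts. For a fixed tolerance, the least number of ADI steps, over all complex parameters, is asymptotically at least $1/2\pi$ times the area of the time–frequency region in which the two matrix exponentials have not yet decayed to that tolerance. Under a growth condition and a decay condition this bound is attained, for all but countably many tolerances. We evaluate the area for convection-diffusion matrices in any dimension, for smooth variable flows without trapped or grazing streamlines, bounded grid Reynolds numbers, meshes that are not exponentially fine, and a flow-invariant norm. We also evaluate it for a class of triangular Toeplitz matrices.

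**Key words.** optimal ADI parameters, nonnormal matrices, rational Zolotarev problem, Weyl law, Sylvester and Lyapunov equations, convection-diffusion equation

**AMS subject classifications.** 65F10, 65F45, 30E10, 47A60

## 1. Introduction.

Separable boundary value problems, and the Lyapunov equations of control theory, lead to linear systems of the form

$$AX+XB^T=C. \tag{1.1}$$

With parameters $\varphi_j,\psi_j\in\mathbb C$, the ADI method of Peaceman and Rachford reads

$$X_{j-1/2}(B^T+\varphi_jI)=(\varphi_jI-A)X_{j-1}+C,\qquad (A-\psi_jI)X_j=C-X_{j-1/2}(B^T+\psi_jI).$$

After $l$ steps the error has been multiplied from the left by $r(A)$ and from the right by $r(-B^T)^{-1}$, where $r(z)=\prod_j(z-\varphi_j)/(z-\psi_j)$. With respect to the Frobenius norm, this error operator has norm

$$\|r(A)\|\,\|r(-B)^{-1}\|. \tag{1.2}$$

We write $N(\varepsilon)$ for the least degree of a rational function $r$ for which (1.2) is defined and at most $\varepsilon$.

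If $A$ and $-B$ are normal, with spectra $E$ and $F$, then minimizing (1.2) is the rational Zolotarev problem. For real intervals it is solved by elliptic functions (see Wachspress [19]). For Jordan domains, Gonchar [8] found that the minimum decreases geometrically, at the rate given by the modulus of the region between $E$ and $F$. Bagby's generalized Leja points [1] achieve this rate. Sharper bounds are due to Rubin, Townsend, and Wilber [13], and a numerical method to Trefethen and Wilber [18]. Beckermann and Gryson [3] treated discrete spectra.

Starke [16] used the complex Zolotarev problem to choose ADI parameters for nonsymmetric systems. He tested them on a convection-diffusion equation with variable coefficients, whose eigenvalues he enclosed in rectangles after a diagonal similarity transformation. Such matrices are far from normal (cf. Reddy and Trefethen [12]), so their eigenvalues need not describe (1.2).

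Later work has used fields of values (Starke [17], Beckermann and Townsend [4], and recently Shi [15]), pseudospectra (Sabino [14]), and dilations (Clouâtre, Klippenstein, and Slevinsky [5]). These approaches give upper bounds. Baker, Embree, and Sabino [2] showed that the standard bounds can miss even the qualitative behavior of the singular values of $X$.

The purpose of this paper is to identify the quantity that replaces the conformal modulus for a large class of nonnormal problems. Let $m_A(\omega,t)$ be the norm of $e^{-tA}$ on vectors of frequency $\lambda\omega$, where $\lambda$ is a large scale parameter. Under the hypotheses of Theorem 2.2 we prove, for all but countably many fixed $\varepsilon$, that

$$N(\varepsilon)=\frac{\lambda}{2\pi}\,\operatorname{area}\{(\omega,t):\ m_A(\omega,t)\,m_B(-\omega,t)>\varepsilon\}+o(\lambda). \tag{1.3}$$

Thus one ADI step pays for a cell of area $2\pi$ in the time–frequency plane, and no choice of parameters does better. The model for this statement is the theorem of Landau and Pollak [9] on the dimension of spaces of time- and band-limited signals.

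For convection-diffusion matrices with Péclet number $\delta$, under the assumptions of §5, formula (1.3) becomes

$$N(\varepsilon)\sim\frac J\pi\sqrt{\delta\log(1/\varepsilon)},$$

where $J$ is determined by integrals along the streamlines. For the example in [16] we find $J/\pi=\sqrt2/3$. In that example, $o(\delta)$ symmetrized Leja points of the eigenvalue rectangles do not reduce (1.2) below any fixed $\varepsilon<1$.

In §2 we define $m_A$ and state the main theorem. The parameters are constructed in §3, and the lower bound is proved in §4. Finally, §5 treats two families of model problems. Throughout, the tolerance is fixed as $\lambda\to\infty$, and we do not estimate the remainder in (1.3).

## 2. Optimal ADI parameters and local decay.

Everything in §§2–4 holds for bounded operators on Hilbert spaces. An operator $A$ is *accretive* if its field of values $W(A)$ lies in $\operatorname{Re}z\ge0$.

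Let $\mathcal A$ be the algebra of functions that are analytic for $\operatorname{Re}z>0$, continuous for $\operatorname{Re}z\ge0$, and tend to zero at infinity, with the maximum norm. Put

$$k_\beta(z)=\frac1{1+\beta z}\quad(\beta>0),\qquad c(z)=\frac{z-1}{z+1}.$$

The polynomials in $k_1$ without constant term are dense in $\mathcal A$. For accretive $A$, von Neumann's inequality gives $\|f(A)\|\le\sup_{\operatorname{Re}z\geq0}|f(z)|$ for rational $f$. It therefore defines $f(A)$, with the same bound, for all $f\in\mathcal A$. We use this inequality without further comment.

Let $\lambda=\lambda_n\to\infty$. The index $n$ will often be omitted.

DEFINITION 2.1. A sequence of accretive operators $A_n$ is *regular on the scale* $\lambda_n$ if, for every $f\in\mathcal A$, the limit

$$\|f\|_{A,\omega}=\lim_{n\to\infty}\|f(A_n-i\xi_n)\| \tag{2.1}$$

exists whenever $\xi_n\in\mathbb R$ and $\xi_n/\lambda_n\to\omega\in\mathbb R$.

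Interlacing two sequences shows that the limit depends only on $\omega$. A diagonal argument shows that it is continuous in $\omega$, and that the convergence is uniform for bounded $\xi/\lambda$. The definition excludes, for instance, normal matrices with a fixed lattice of eigenvalues along the imaginary axis. It does not restrict the departure from normality.

For a regular sequence we define the *decay profile* $m_A$ by

$$m_A^\beta(\omega,t)=\|e^{-tz}k_\beta(z)\|_{A,\omega},\qquad m_A(\omega,t)=\lim_{\beta\downarrow0}m_A^\beta(\omega,t),\qquad t\ge0 .$$

The functions $m_A^\beta$ are continuous, take values in $[0,1]$, and are nonincreasing in $t$ and in $\beta$. Hence $m_A$ exists and is lower semicontinuous. For two regular sequences put

$$m(\omega,t)=m_A(\omega,t)\,m_B(-\omega,t),\qquad V(\varepsilon)=\frac1{2\pi}\operatorname{area}\{(\omega,t):m(\omega,t)>\varepsilon\}.$$

For the Lyapunov equation we have $B=\bar A$ and $m=m_A^2$.

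THEOREM 2.2. *Let $A_n$ and $B_n$ be accretive and regular on the scale $\lambda_n$, and let $0<\varepsilon<1$.*

(a) *We have $\liminf_{n\to\infty} N_n(\varepsilon)/\lambda_n\ge V(\varepsilon)$.*

(b) *Assume in addition that $m(\omega,t)\to0$ as $t\to\infty$ for each $\omega$, and that, with a constant $C_0$,*

$$(\operatorname{Im}z)^2\le C_0\lambda^2(1+\operatorname{Re}z)\ \text{ on }W(A)\cup W(B),\qquad \log(2+\|A\|+\|B\|)=o(\lambda). \tag{2.2}$$

*Then $\limsup_{n\to\infty} N_n(\varepsilon)/\lambda_n\le V(\varepsilon-)$. In particular, $N_n(\varepsilon)/\lambda_n\to V(\varepsilon)$ at each point of continuity of the monotone function $V$.*

To see the connection with Gonchar's theorem, let $A$ be normal with spectrum $\{x+i\xi:\gamma_A(\xi/\lambda)\le x\le\lambda\}$. Here $\gamma_A$ is continuous and bounded below by a positive multiple of $1+\omega^2$. Let $B$ be of the same kind. Then $m_A=e^{-t\gamma_A(\omega)}$, and the theorem gives

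$$N(\varepsilon)\sim\frac{\lambda\log(1/\varepsilon)}{2\pi}\int\frac{d\omega}{\gamma_A(\omega)+\gamma_B(-\omega)} .$$

This is the geometric rate, with the modulus given by the parallel-plate formula for a thin condenser. For nonnormal matrices $m$ need not be exponential in $t$, and the convergence need not be geometric.

Both parts of the theorem use the fact that a long cycle of ADI steps acts, near a given frequency, like the exponential $e^{-tA}$. By a *Blaschke product* we mean a finite product of factors $(z-\varphi)/(z+\bar\varphi)$ with $\operatorname{Re}\varphi>0$.

LEMMA 2.3. *Let $\Delta_0\ge0$ be continuous, compactly supported, and not identically zero, and let $\theta>0$. There is a continuous function $\Delta>0$ with $|\Delta-\Delta_0|\le\theta$ and $\int\Delta=\int\Delta_0$, and there are Blaschke products $b_n$ of degree $\frac\lambda{2\pi}\int\Delta_0+O(1)$, such that:*

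(i) *$|b_n'(i\xi)|\le\Delta(\xi/\lambda)$ for real $\xi$;*

(ii) *for large $n$, the $b_n$ are uniformly bounded on $\operatorname{Re}z\ge-1$;*

(iii) *if $\xi_n/\lambda\to\omega$, then $b_n(i\xi_n+z)/b_n(i\xi_n)\to e^{-\Delta(\omega)z}$ locally uniformly in $\mathbb C$.*

*Proof.* Let $\omega_j$, $j=1,\dots,\nu$, be the $(j-\frac12)/\nu$ quantiles of the density $\Delta_0/\int\Delta_0$. Let $b$ be the Blaschke product with zeros $\alpha+i\omega_j$, where $\alpha>0$. Put $\mu=\int\Delta_0/(2\pi\nu)$ and

$$\Delta(\omega)=-\mu\frac{b'(i\omega)}{b(i\omega)}=\mu\sum_{j=1}^\nu\frac{2\alpha}{\alpha^2+(\omega-\omega_j)^2},\qquad b_n(z)=b(z/\lambda)^{\lfloor\mu\lambda\rfloor}.$$

As $\nu\to\infty$, $\Delta$ tends uniformly to the Poisson integral of $\Delta_0$ at height $\alpha$. This in turn tends uniformly to $\Delta_0$ as $\alpha\to0$. Fix $\alpha$ and $\nu$ so that $|\Delta-\Delta_0|\le\theta$.

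Assertion (i) is immediate. Assertion (ii) holds because $|b(z)|\le1+O(1/\lambda)$ for $\operatorname{Re}z\ge-1/\lambda$. Taylor's formula for $\log b$ gives (iii). □

## 3. Asymptotically optimal parameters.

Most of our parameters form a repeated cycle

$$\varphi_j=\lambda(\alpha+i\omega_j),\qquad\psi_j=-\bar\varphi_j,$$

as in Lemma 2.3. The density of the $\omega_j$ follows the time that $m(\omega,\cdot)$ needs to fall below $\varepsilon$. Two lemmas are required. The first, a variant of the IMS localization of spectral theory, shows that a few extra steps turn estimates at single frequencies into a norm estimate.

LEMMA 3.1. *Let $\|U\|\le1$, let $Y$ commute with $U$, and let $M>0$. For every integer $\nu\ge2$,*

$$\|U^\nu Y\|\le\Big(1+\frac{\pi M}\nu\Big)\max_{|\zeta|=1}\big\|Y\big(I+M(I-\bar\zeta U)\big)^{-1}\big\| .$$

*Proof.* The numbers $g_j=\sqrt{2/\nu}\,\sin(\pi j/\nu)$, $0\le j\le\nu$, satisfy $\sum g_j^2=1$ and $\sum(g_j-g_{j-1})^2\le\pi^2/\nu^2$. For a unit vector $u$ put $u_\zeta=\sum g_j(\bar\zeta U)^ju$. Let $[\,\cdot\,]$ denote the root mean square of the norm over $|\zeta|=1$. Parseval's identity gives

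$$[Yu_\zeta]\ge\|U^\nu Yu\|,\qquad[u_\zeta]\le1,\qquad[(I-\bar\zeta U)u_\zeta]\le\pi/\nu .$$

If $S$ is the maximum in the statement, then $\|Yu_\zeta\|\le S\,\|u_\zeta+M(I-\bar\zeta U)u_\zeta\|$. The assertion follows. □

The second lemma removes the high frequencies at small cost.

LEMMA 3.2. *Assume (2.2), and let $\theta,\varepsilon_1>0$. There are a constant $K$ and Blaschke products $s_n$, with real zeros and of degree $\theta\lambda+o(\lambda)$, such that $|s_n(z)|\le\varepsilon_1/3$ for all $z\in W(A)\cup W(B)$ with $|z|\ge K\lambda$.*

*Proof.* Write $z/\lambda=x+iy$ and take $K^2\ge2C_0$. At the points in question, (2.2) gives $x^2+y^2\le2(x^2+C_0\lambda x)$. Put $C_1=2(1+C_0)$.

If $x\le\lambda$, then

$$\Big|\frac{z-K\lambda}{z+K\lambda}\Big|^2\le1-\frac{Kx}{x^2+y^2}\le1-\frac K{C_1\lambda}.$$

The $\lceil\theta\lambda\rceil$th power of this factor has modulus at most $e^{-\theta K/(2C_1)}$, which is at most $\varepsilon_1/3$ for large $K$.

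If $x>\lambda$, then $x^2+y^2\le C_1x^2$. Choose $j\ge0$ with $2^j\lambda\le x<2^{j+1}\lambda$. The factor with zero $2^j\lambda^2$ then has squared modulus at most $1-1/(2C_1)$. By (2.2) only $o(\lambda)$ values of $j$ occur, and a fixed power of each of these factors suffices. □

*Proof of Theorem* 2.2(b). We may assume $V(\varepsilon-)<\infty$. Fix $\varepsilon_1<\varepsilon$ with $V(\varepsilon_1-)<\infty$, and a small $\theta>0$. Take $K$ and $s_n$ from Lemma 3.2, and put $\beta_0=2\theta^2/(1+4K^2)$.

*The cycle.* For $|\omega|\le2K$ let

$$D_0(\omega)=\inf\{t\geq 0:\ m_A^{\beta_0}(\omega,t)\,m_B^{\beta_0}(-\omega,t)<\varepsilon_1\}.$$

This function is finite and upper semicontinuous, and $\int D_0\le2\pi V(\varepsilon_1-)$. Hence there is a continuous, compactly supported $\Delta_0\geq0$ with $\Delta_0>D_0$ on $[-2K,2K]$ and $\int\Delta_0\le2\pi(V(\varepsilon_1-)+\theta)$. Apply Lemma 2.3 with an accuracy so high that $\Delta>D_0$ on this interval.

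*Balancing the two factors.* The continuous function

$$a(\omega)=\max\{\varepsilon_1,\,m_B^{\beta_0}(-\omega,\Delta(\omega))\}$$

satisfies, for $|\omega|\le2K$,

$$a(\omega)\,m_A^{\beta_0}(\omega,\Delta(\omega))\le\varepsilon_1,\qquad m_B^{\beta_0}(-\omega,\Delta(\omega))/a(\omega)\le1. \tag{3.1}$$

Extend $a$ from $[-2K,2K]$ continuously to $\mathbb R\cup\{\infty\}$, with values in $[\varepsilon_1,1]$. By the theorems of Weierstrass and Fejér–Riesz, there is a polynomial in $c(z)$, call it $R(z)$, which has all its zeros in $\operatorname{Re}z>0$ and satisfies $e^{-\theta}\le|R(i\omega)|/a(\omega)\le e^\theta$. Define

$$r(z)=c(z/\lambda)^{\lceil\theta\lambda\rceil}\,s_n(z)\,R(z/\lambda)\,b_n(z).$$

Its degree is at most $(V(\varepsilon_1-)+3\theta+o(1))\lambda$.

*The estimate.* Apply Lemma 3.1 with $U=c(A/\lambda)$, $\nu=\lceil\theta\lambda\rceil$, and $M=\theta^2\lambda$. Write $\zeta=c(i\omega)$ with $\omega\in\mathbb R\cup\{\infty\}$. We must bound the norm of $f_\omega(A)$, where

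$$f_\omega(z)=s_n(z)R(z/\lambda)b_n(z)h_\omega(z),\qquad h_\omega(z)=\big(1+M(1-\bar\zeta c(z/\lambda))\big)^{-1}.$$

On the right half-plane,

$$|h_\omega(z)|\le\min\{1,\ (M|c(z/\lambda)-\zeta|)^{-1}\}. \tag{3.2}$$

Suppose first that $|\omega|>2K$. Then $h_\omega=O(1/\lambda)$ on $|z|\le K\lambda$, uniformly in $\omega$. So $|s_nh_\omega|\le\varepsilon_1/3$ on $W(A)$ for large $n$. The inequality $\|f(A)\|\le(1+\sqrt2)\sup_{W(A)}|f|$ of Crouzeix and Palencia [6] gives $\|f_\omega(A)\|\le e^\theta\varepsilon_1$.

Now let $|\omega|\le2K$, and put $\beta=2\theta^2/(1+\omega^2)\ge\beta_0$. Then $h_\omega(i\lambda\omega+z)\to k_\beta(z)$ locally uniformly. By (3.2) this function is also $O(1/\min\{|z|,\lambda\})$. Together with Lemma 2.3(iii), this shows that

$$R(i\omega+z/\lambda)\,(b_nh_\omega)(i\lambda\omega+z)-R(i\omega)\,b_n(i\lambda\omega)\,e^{-\Delta(\omega)z}k_\beta(z)\to0$$

uniformly for $\operatorname{Re}z\ge0$ and $|\omega|\le2K$. Regularity and (3.1) give $\|f_\omega(A)\|\le e^\theta\varepsilon_1+o(1)$.

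Therefore $\|r(A)\|\le(1+\pi\theta)e^\theta\varepsilon_1+o(1)$.

The function $1/r(-z)$ has the same form as $r$. Its first two factors are unchanged, $\Delta(\omega)$ is replaced by $\Delta(-\omega)$, and $R(z)$ is replaced by $1/R(-z)$. The last function is bounded by $e^\theta/\varepsilon_1$ on the right half-plane. The same argument, with the second inequality in (3.1), gives $\|r(-B)^{-1}\|\le(1+\pi\theta)e^\theta+o(1)$.

For small $\theta$ the product of the two norms is eventually less than $\varepsilon$. Now let $\theta\to0$, and then $\varepsilon_1\uparrow\varepsilon$. □

## 4. A lower bound for arbitrary parameters.

Here the zeros and poles of $r$ may lie anywhere. We shall write $r$ as a quotient of two Laplace transforms which, near some frequency, come from functions of short duration. The next lemma limits what such a quotient can achieve.

Let $H^2$ be the space of Laplace transforms of functions in $L^2(0,\infty)$, with norm $\|F\|_2^2=\frac1{2\pi}\int|F(i\xi)|^2d\xi$.

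LEMMA 4.1. *Let $A_n$ be regular, let $\xi_n/\lambda\to\omega$, and put $A'=A-i\xi_n$. Let $F,G$ be Laplace transforms of functions in $L^2(0,D)$. Suppose that $\|G(A')-Y_nF(A')\|\to0$ for some operators $Y_n$ with $\|Y_n\|\le\alpha$. Then*

$$m_A(\omega,D)\,\|G\|_2\le\alpha\|F\|_2 .$$

*Proof.* Fix $\beta,\gamma,\theta>0$. By the theorems of Weierstrass and Fejér–Riesz there is a rational function $Q$, without zeros or poles in the closed right half-plane or at infinity, such that $|F|\le|Q|\le|F|+\theta$ on the imaginary axis.

Since $(G/Q)(A')=Y_n(F/Q)(A')+o(1)$, we have $\|G/Q\|_{A,\omega}\le\alpha$. Regularity transfers this bound to neighboring frequencies:

$$\lim_{n\to\infty}\|(G/Q)(A'+i\sigma)\|\le\alpha\qquad\text{for every }\sigma\in\mathbb R. \tag{4.1}$$

Choose unit vectors $u_n$ such that $v=k_\beta(A')u_n$ satisfies $\|e^{-DA}v\|\to m_A^\beta(\omega,D)$. Then $\|v\|\le1$ and $\|A'v\|\le2/\beta$. The identity

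$$(1+i\gamma\sigma)k_\gamma(A'+i\sigma)v=v-\gamma k_\gamma(A'+i\sigma)A'v$$

shows that $\|k_\gamma(A'+i\sigma)v\|=O(1/(1+|\sigma|))$, uniformly in $n$. So (4.1) and dominated convergence give

$$\int\|(Gk_\gamma)(A'+i\sigma)v\|^2d\sigma\le\alpha^2\int\|(Qk_\gamma)(A'+i\sigma)v\|^2d\sigma+o(1). \tag{4.2}$$

If $H$ is the Laplace transform of $h\in L^1\cap L^2$, then $H(A'+i\sigma)v=\int_0^\infty h(t)e^{-i\sigma t}e^{-tA'}v\,dt$. By Plancherel's theorem,

$$\frac1{2\pi}\int\|H(A'+i\sigma)v\|^2d\sigma=\int_0^\infty|h(t)|^2\|e^{-tA}v\|^2dt .$$

Apply this to both sides of (4.2), and recall that $\|e^{-tA}v\|$ is nonincreasing and at most 1. If $y_\gamma$ is the inverse transform of $Gk_\gamma$, we obtain

$$m_A^\beta(\omega,D)\,\|y_\gamma\|_{L^2(0,D)}\le\alpha\|Qk_\gamma\|_2\le\alpha(\|F\|_2+\theta\|k_\gamma\|_2).$$

Let $\theta$, $\gamma$, and $\beta$ tend to zero, in this order. Since $Gk_\gamma\to G$ in $H^2$, the assertion follows. □

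*Proof of Theorem* 2.2(a). Suppose the assertion fails. Then there is $\ell<V(\varepsilon)$ such that, along a subsequence, there are functions $r=p/q$ of degree $l\le\ell\lambda$ for which (1.2) is at most $\varepsilon$. After multiplying $r$ by a constant,

$$\|r(A)\|\le\sqrt\varepsilon,\qquad\|r(-B)^{-1}\|\le\sqrt\varepsilon. \tag{4.3}$$

*Step* 1: *a Blaschke product of higher degree.* Put $D_\varepsilon(\omega)=\sup\{t:m(\omega,t)>\varepsilon\}$, with $\sup\emptyset=0$. This function is lower semicontinuous and has integral $2\pi V(\varepsilon)$. So it has a continuous, compactly supported minorant $\Delta_1\ge0$ with $\int\Delta_1>2\pi\ell$.

Fix $\beta>0$ so small that $\Delta_0=(\Delta_1-3\beta)_+$ satisfies

$$\frac1{2\pi}\int\Delta_0=\ell+\kappa,\qquad\kappa>0.$$

Let $S$ be the support of $\Delta_0$. Apply Lemma 2.3 with $\theta\le\beta$ and $\theta|S|\le\pi\kappa/4$. Then

$$m(\omega,\Delta(\omega)+\beta)>\varepsilon\quad(\omega\in S),\qquad\frac1{2\pi}\int_{\mathbb R\setminus S}\Delta\le\frac\kappa8. \tag{4.4}$$

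*Step* 2: *writing $r$ as a quotient.* Let $M$ be the degree of $b_n$ and $\chi$ its denominator. Consider the model space

$$\mathcal K=H^2\ominus b_nH^2=\{P/\chi:\ \deg P<M\}.$$

Its reproducing kernel is $(1-b_n(z)\overline{b_n(z')})/(z+\bar z')$; see [11]. Hence any orthonormal basis $(e_j)$ of $\mathcal K$ satisfies

$$\sum_j|e_j(i\xi)|^2=|b_n'(i\xi)|\le\Delta(\xi/\lambda).$$

By (4.4), the quadratic form

$$\frac1{2\pi}\int_{\mathbb R\setminus\lambda S}\big(|F(i\xi)|^2+|G(i\xi)|^2\big)d\xi$$

therefore has trace at most $\kappa\lambda/4$ on $\mathcal K\oplus\mathcal K$.

The pairs $(qP/\chi,\,pP/\chi)$ with $\deg P<M-l$ form a subspace of $\mathcal K\oplus\mathcal K$. For large $n$ its dimension is at least $\kappa\lambda/2$. It thus contains a unit vector $(F,G)$ on which the quadratic form is at most $\frac12$. So $G=rF$, and the probability density

$$e(\xi)=\frac{|F(i\xi)|^2+|G(i\xi)|^2}{2\pi}$$

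has mass at least $\frac12$ on $\lambda S$.

*Step* 3: *choosing a frequency.* Let $\Psi$ be the Laplace transform of a fixed smooth function with support in $(0,\beta)$ and integral 1. For $j=0,1$ put

$$a_j(\xi)=\int e(\xi+\sigma)\,\sigma^{2j}|\Psi(i\sigma)|^2d\sigma .$$

The integral of $a_1$ over $\mathbb R$ is finite and independent of $n$. The integral of $a_0$ over the points within distance 1 of $\lambda S$ is at least $\frac12\int_{-1}^1|\Psi(i\sigma)|^2d\sigma$.

Hence there is $\xi_n$ within distance 1 of $\lambda S$ with $a_0(\xi_n)>0$ and $a_1(\xi_n)=O(a_0(\xi_n))$. Passing to a subsequence, we may assume $\xi_n/\lambda\to\omega\in S$. Define

$$F_n(z)=\frac{F(i\xi_n+z)\Psi(z)}{\sqrt{a_0(\xi_n)}},\qquad G_n(z)=\frac{G(i\xi_n+z)\Psi(z)}{\sqrt{a_0(\xi_n)}} .$$

Then $\|F_n\|_2^2+\|G_n\|_2^2=1$, and $zF_n$ and $zG_n$ are bounded in $H^2$.

*Step* 4: *passing to the limit.* Put $D=\Delta(\omega)+\beta$ and

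$$\Theta_n(z)=e^{-\beta z}\,\frac{b_n(i\xi_n+z)}{b_n(i\xi_n)},\qquad F_n^\flat(z)=\frac{F_n(-z)}{\Theta_n(-z)},\qquad G_n^\flat(z)=\frac{G_n(-z)}{\Theta_n(-z)} .$$

The rational function $F/b_n$ vanishes at infinity and has its poles in the right half-plane. The functions $e^{\beta z}\Psi(z)$ and $ze^{\beta z}\Psi(z)$ are bounded in the left half-plane. Therefore $F_n^\flat$ and $zF_n^\flat$ belong to $H^2$, with the same norms as $F_n$ and $zF_n$. The same holds for $G_n$.

By Lemma 2.3(ii), both $\Theta_n(z)$ and $1/\Theta_n(-z)=\overline{\Theta_n(\bar z)}$ are uniformly bounded for $-1\le\operatorname{Re}z\le0$. The relations above then show that $F_n,G_n,F_n^\flat,G_n^\flat$, and their products with $z$, are bounded in the Hardy space of $\operatorname{Re}z>-1$. Consequently these four functions are uniformly $O(1/(1+|z|))$ on $\operatorname{Re}z\ge-\frac12$.

By Montel's theorem, a subsequence converges both in $\mathcal A$ and in $H^2$ to limits $F_*,G_*,F_*^\flat,G_*^\flat$. Lemma 2.3(iii) gives

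$$F_*^\flat(z)=e^{-Dz}F_*(-z),\qquad G_*^\flat(z)=e^{-Dz}G_*(-z)$$

on the imaginary axis. Since all four limits lie in $H^2$, they are Laplace transforms of functions supported in $[0,D]$. Moreover, $\|F_*\|_2^2+\|G_*\|_2^2=1$.

*Step* 5: *the contradiction.* From $G=rF$ we obtain

$$G_n(A-i\xi_n)=r(A)F_n(A-i\xi_n),\qquad F_n^\flat(B+i\xi_n)=r(-B)^{-1}G_n^\flat(B+i\xi_n).$$

By (4.3) and Lemma 4.1,

$$m_A(\omega,D)\|G_*\|_2\le\sqrt\varepsilon\,\|F_*\|_2,\qquad m_B(-\omega,D)\|F_*\|_2\le\sqrt\varepsilon\,\|G_*\|_2 .$$

Since $m(\omega,D)>\varepsilon$ by (4.4), these inequalities force $F_*=G_*=0$. This contradicts the normalization. □

## 5. Model problems.

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $w$ be a smooth bounded vector field on $\mathbb R^d$ with flow $\Phi_t$. We make two assumptions, which exclude trapped and grazing streamlines.

(F1) Near $\overline\Omega$ there are smooth real functions $\tau$ and $\rho>0$ with $w\cdot\nabla\tau=1$ and $\operatorname{div}(\rho w)=0$.

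(F2) A segment of a streamline that is contained in $\overline\Omega$ meets $\partial\Omega$ at most at its endpoints.

Both hold on a cube if no component of $w$ vanishes on its closure. If $\operatorname{div}w=0$, one may take $\rho=1$.

We discretize $-\nabla^2u+\delta\,w\cdot\nabla u+c_0u$, where $c_0$ is a real constant, by central differences on $\Omega\cap h\mathbb Z^d$. Grid functions vanish outside $\Omega$. After division by $\delta$, and with $\eta=\delta^{-1/2}$, the matrix is

$$A=-\eta^2\nabla_h^2+\sum_jw_jD_j+c_0\eta^2I, \tag{5.1}$$

where $\nabla_h^2$ is the standard discrete Laplacian and $D_j$ is the central difference quotient. We use the flow-invariant norm $\|v\|^2=h^d\sum\rho|v|^2$, and we let

$$\delta\to\infty,\qquad\delta h=O(1),\qquad\log(1/h)=o(\sqrt\delta). \tag{5.2}$$

This includes mesh refinement at a fixed grid Reynolds number.

Along a streamline $x(s)$, a wave vector $p(s)\in\mathbb R^d$ evolves by $\dot p=-(\partial w/\partial x)^Tp$, and $w\cdot p$ is conserved. Define

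$$g_A(t)=\inf\Big\{\int_0^t|p(s)|^2ds:\ x([0,t])\subset\Omega,\ \ w\cdot p=1\Big\},\qquad\inf\emptyset=\infty.$$

This function is nondecreasing and at least $t/\sup|w|^2$. It is finite for small $t$ and, by (F1), infinite for large $t$.

THEOREM 5.1. *Let $A$ and $B$ be of the form (5.1), with the same $\delta$ and possibly different dimensions, domains, flows, and meshes. Assume (F1), (F2), and (5.2) for both, and use the flow-invariant norms. Then, for every fixed $\varepsilon\in(0,1)$,*

$$N(\varepsilon)\sim\frac J\pi\sqrt{\delta\log\frac1\varepsilon},\qquad J=\int_0^\infty\frac{dt}{\sqrt{g_A(t)+g_B(t)}} .$$

Equivalently, the infimum of (1.2) over $l=\lfloor t\sqrt\delta\rfloor$ steps tends to $e^{-\pi^2t^2/J^2}$. Two one-dimensional matrices give a separable problem on a square, as in [16]. The choice $B=A$ gives the Lyapunov equation of a $d$-dimensional flow, which need not be separable.

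In the proof we take $\lambda=1/\eta$ and replace $\rho$ by $\rho_\eta=\rho e^{-\eta\tau}$. This changes (1.2) by a factor $1+O(\eta)$, which does not affect the assertion. Let $\nabla_h$ be the forward difference gradient, and put $|v|_1^2=\eta^2h^d\sum|\nabla_hv|^2$, summed over the whole lattice.

LEMMA 5.2. *For large $\delta$ the matrix $A$ is accretive and satisfies (2.2). Every sequence obeying (5.2) has a regular subsequence.*

*Proof.* Let $\phi$ be smooth and real. We have $h=O(\eta^2)$ and $\operatorname{div}(\phi\rho_\eta w)=\rho_\eta(w\cdot\nabla\phi-\eta\phi)$. Summation by parts gives

$$
\begin{aligned}
2\operatorname{Re}\langle Av,\phi v\rangle={}&2\eta^2h^d\sum\phi\rho_\eta|\nabla_hv|^2+\langle(\eta\phi-w\cdot\nabla\phi)v,v\rangle\\
&+O(\eta|v|_1\|v\|+\eta^2\|v\|^2).
\end{aligned}\tag{5.3}
$$

For $\phi=1$ and small $\eta$ this yields, with a constant $c_1>0$,

$$\operatorname{Re}\langle Av,v\rangle\ge c_1|v|_1^2. \tag{5.4}$$

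Also $\operatorname{Im}\langle Av,v\rangle=O(\lambda|v|_1\|v\|)$ and $\|A\|=O(h^{-2})$. This proves (2.2).

Next let $|\sigma|\le\kappa\lambda$ with $\kappa\le1$, and let $U$ be multiplication by $e^{i\sigma\tau}$. Conjugation with this unitary matrix multiplies the coefficient of $v(x\pm he_j)$ by $1+a_\pm$, where $a_\pm=e^{i\sigma(\tau(x\pm he_j)-\tau(x))}-1$. By Taylor's formula,

$$a_\pm=O(h|\sigma|),\qquad a_++a_-=O(h^2(|\sigma|+\sigma^2)),\qquad a_+-a_-=2i\sigma h\,\partial_j\tau+O(h^3\lambda^3).$$

Since $w\cdot\nabla\tau=1$, it follows that

$$\|(U^*AU-A-i\sigma)v\|=O(\kappa+\eta)(\|v\|+|v|_1).$$

For $v=k_1(A-i\xi)u$, (5.4) gives $\|v\|+|v|_1=O(\|u\|)$. The resolvent identity therefore yields

$$\|U^*k_1(A-i\xi-i\sigma)U-k_1(A-i\xi)\|=O(\kappa+\eta),$$

uniformly in $\xi$. By density, for each $f\in\mathcal A$ the functions $\omega\mapsto\|f(A-i\lambda\omega)\|$ are asymptotically equicontinuous. Since $\mathcal A$ is separable, a diagonal argument produces a regular subsequence. □

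LEMMA 5.3. *Along a regular subsequence,*

$$e^{-\omega^2g_A(t)}\le m_A(\omega,t)\le e^{-\omega^2g_A(t')}\qquad(0<t'<t),$$

*where an exponential is read as zero if $g_A$ is infinite.*

*Proof. The lower bound.* Take an admissible pair $x(s),p(s)$ on $[0,t]$. On the hypersurface $\tau=\tau(x(0))$ consider the function $(p(0)-\nabla\tau(x(0)))\cdot x$. Extend it so that it is constant along streamlines, and add $\tau$. This gives a smooth function $S$ near the segment with $w\cdot\nabla S=1$ and $\nabla S(x(s))=p(s)$.

Let $\chi$ be a smooth solution of

$$\partial_s\chi+w\cdot\nabla\chi+\omega^2|\nabla S|^2\chi=0,$$

with $\chi(0,\cdot)\ne0$ supported very near $x(0)$. Let $\xi/\lambda\to\omega$, and let $v(s)$ be the restriction of $e^{i\xi(S-s)}\chi(s,\cdot)$ to the grid.

Because $h^2\lambda^3\to0$, Taylor's formula gives $\|\dot v+Av\|\to0$ uniformly on $[0,t]$, and $\|(A-i\xi)v(0)\|=O(1)$. Hence $e^{-tA}v(0)=v(t)+o(1)$, and

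$$m_A^\beta(\omega,t)\ge\frac{\|\chi(t)\|_{L^2(\rho)}}{\|\chi(0)\|_{L^2(\rho)}+O(\beta)} .$$

Let $\beta\to0$, and then shrink the support of $\chi(0,\cdot)$. Since the flow preserves $\rho\,dx$, the quotient tends to $\exp(-\omega^2\int_0^t|p|^2)$.

*The upper bound.* We use semiclassical measures, in the way Lebeau [10] used defect measures for damped waves. Let $u(s)=e^{-s(A-i\xi)}k_\beta(A-i\xi)u_0$, where $\|u_0\|=1$ and $\|u(t)\|\to m_A^\beta(\omega,t)$. Then

$$\|u\|\le1,\qquad\|\dot u\|=\|(A-i\xi)u\|\le2/\beta,$$

and $|u|_1=O(1)$ by (5.4). Regard $u(s)$ as a step function on $\mathbb R^d$. Translation by $y$ changes it by $O((|y|+h)/\eta)$ in $L^2$, so no mass escapes to frequencies much larger than $1/\eta$.

Write $\operatorname{Op}(a)=a(x,-i\eta\nabla)$. We use the existence theorem for semiclassical measures and the description of their marginals ([20, Chap. 5], [7, §1]). Together with the bound on $\dot u$, they give a subsequence and positive measures $\mu_s$ such that

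$$(\operatorname{Op}(\rho a)u(s),u(s))_{L^2}\to\int a\,d\mu_s$$

for all $s\in[0,t]$ and all smooth compactly supported $a(x,p)$. The $x$-marginal $\nu_s$ of $\mu_s$ is the weak limit of $\rho|u(s)|^2dx$. It is carried by $\overline\Omega$ and has mass at most 1.

We first identify $\mu_s$ over $\Omega$. Let $a\in C_c^\infty(\Omega\times\mathbb R^d)$, and put $M_a=\chi_0\operatorname{Op}(\rho a)\chi_0$, where $\chi_0\in C_c^\infty(\Omega)$ equals 1 near the $x$-support of $a$. Put $L=-\eta^2\nabla^2+w\cdot\nabla$. Then $M_aAu=M_aLu+O(\eta)$, and likewise for $M_a^*$. Indeed, replacing the grid values of $w$ by $w(x)$ costs $O(h/\eta)|u|_1$. Replacing differences by derivatives changes the Fourier symbols, at frequency $p/\eta$, by $O(\eta(1+|p|^4))$.

Since $\eta(A-i\xi)u\to0$, the measure $\mu_s$ is carried, over $\Omega$, by the set $w\cdot p=\omega$. Now differentiate $(M_au,u)_{L^2}$ and apply the product and commutator formulas [20, Chap. 4]. With $\operatorname{div}(\rho w)=0$ this gives

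$$\frac d{ds}\int a\,d\mu_s=\int\Big(w\cdot\nabla_xa-\big((\partial w/\partial x)^Tp\big)\cdot\nabla_pa-2|p|^2a\Big)d\mu_s. \tag{5.5}$$

Thus, inside $\Omega$, mass moves along $(x(s),p(s))$ and is damped at the rate $2|p|^2$.

It remains to control the boundary. Use (5.3) with smooth nonnegative weights that are transported by the flow. In the limit we get $\nu_t\le(\Phi_{t-s})_*\nu_s$ for $0\le s\le t$. So $\nu_t$ is carried by the compact set

$$E=\{x:\ \Phi_{-s}x\in\overline\Omega\text{ for }0\le s\le t\}.$$

Choose $0<s_1<s_2<t$ with $s_2-s_1=t'$. By (F2), $\Phi_{s-t}E\subset\Omega$ for $s_1\le s\le s_2$. If $g_A(t')=\infty$, then $E$ is empty. Otherwise (5.5) gives

$$m_A^\beta(\omega,t)^2=\nu_t(E)\le\nu_{s_2}(\Phi_{s_2-t}E)\le e^{-2\omega^2g_A(t')}\,\nu_{s_1}(\Phi_{s_1-t}E)\le e^{-2\omega^2g_A(t')}.\qquad\square$$

*Proof of Theorem* 5.1. Every sequence has a subsequence along which both $A$ and $B$ are regular. Along it, Lemma 5.3 gives $m=e^{-\omega^2(g_A+g_B)}$, except for countably many $t$. Hence $m$ vanishes for large $t$, and $V(\varepsilon)=(J/\pi)\sqrt{\log(1/\varepsilon)}$. This function is continuous and does not depend on the subsequence. Now apply Theorem 2.2. □

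*Example.* The test problem in [16, §5] has $\Omega=(0,1)$, $w(y)=(1+y)/2$, and $B=A$. Its maximal grid Reynolds number is $\sigma=\delta h/2$, with $h=1/(n+1)$. Here $\rho=p=1/w$, and the least damped segments end at $y=1$. Hence $g_A(t)=e^t-1$ for $t<2\log2$, and

$$J=\int_0^{2\log2}\frac{dt}{\sqrt{2(e^t-1)}}=\frac{\sqrt2\,\pi}3 .$$

For fixed $\sigma>0$ we obtain

$$N(\varepsilon)\sim\tfrac23\sqrt{\sigma n\log(1/\varepsilon)}. \tag{5.6}$$

Passing to the Euclidean norm changes (1.2) by a factor of at most 2. The eigenvalue rectangles suggest a number of steps independent of $n$. By (5.6), no choice of parameters achieves this.

Parameters taken from those rectangles do much worse than (5.6). The symmetrized form of $\delta h^2A$ has diagonal entries 2, and the squares of its off-diagonal entries are

$$(1-\tfrac12\delta hw_i)(1+\tfrac12\delta hw_{i+1})\le1-\tfrac14\sigma^2+o(1).$$

So the rectangle for $A$ lies in a half-plane $\operatorname{Re}z\ge c_2\delta$ with $c_2>0$.

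Take any $l=o(\delta)$ parameters $\varphi_j=-\psi_j$ in this half-plane, closed under conjugation. Then $r(z)=1/r(-z)$ is a Blaschke product, and $r(z)/r(0)\to1$ locally uniformly. Hence

$$\|r(A)\|\ge\|(rk_\beta)(A)\|=\|k_\beta(A)\|+o(1).$$

Since $m_A(0,0)=1$, the norm (1.2) tends to 1. The parameters of §3 reach any fixed tolerance in $O(\sqrt\delta)$ steps, and their cycle has modulus $O(\sqrt\delta)$, far below that of every eigenvalue.

The square root in Theorem 5.1 comes from the second-order damping. Our last result shows that other exponents occur. Let $S_n$ be the nilpotent Jordan block of order $n$.

THEOREM 5.4. *Let $f$ be a polynomial with $f(1)=0$, $f'(1)=-1$, and $\operatorname{Re}f>0$ on the rest of the closed unit disk. Suppose that $\operatorname{Re}f(e^{i\theta})\sim\gamma\theta^{2k}$ as $\theta\to0$, where $\gamma>0$. For the Lyapunov equation with coefficient $f(S_n)$, in the Euclidean norm and for fixed $\varepsilon\in(0,1)$,*

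$$N(\varepsilon)\sim\frac{2k}{(2k-1)\pi}\Big(\frac{\log(1/\varepsilon)}{2\gamma}\Big)^{1/(2k)}n^{1-1/(2k)} .$$

*Proof.* Scaling does not change $N$, so take $A=nf(S_n)$ and $\lambda=n^{1-1/(2k)}$. The field of values lies in the convex hull of the curve $nf(e^{i\theta})$. Hence $A$ is accretive and satisfies (2.2).

Given $\xi_n/\lambda\to\omega$, choose $\theta_n\to0$ with $n\operatorname{Im}f(e^{-i\theta_n})=\xi_n$. Then

$$nf(e^{-i\theta_n}\zeta)-i\xi_n=\gamma\omega^{2k}+o(1)+n(1-\zeta)f_n(\zeta),$$

where $f_n\to f(\zeta)/(1-\zeta)$ uniformly on the closed disk. This limit has no zeros there and equals 1 at $\zeta=1$. So, for $F\in\mathcal A$,

$$F\big(nf(e^{-i\theta_n}\zeta)-i\xi_n\big)-F\big(\gamma\omega^{2k}+n(1-\zeta)\big)\to0$$

uniformly on the disk. Since $S_n$ is unitarily similar to $e^{-i\theta_n}S_n$,

$$\|F(A-i\xi_n)\|=\|F(T_n+\gamma\omega^{2k})\|+o(1),\qquad T_n=n(I-S_n).$$

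Hence $A$ is regular along each subsequence on which $\|F(T_n)\|$ converges for all $F\in\mathcal A$. By separability, every subsequence contains one of this kind.

For $t>1$ we have $\|e^{-tT_n}\|\le e^{-nt}\sum_{j<n}(nt)^j/j!\to0$. For $t<1$, sample a smooth function whose support stays inside $(0,1)$ under the translations, of length at most $t$, that $e^{-sT_n}$ approximates. This gives vectors $v$ with $\|T_nv\|=O(\|v\|)$ and $\|e^{-tT_n}v\|/\|v\|\to1$.

Therefore $m(\omega,t)=e^{-2\gamma\omega^{2k}t}$ for $t<1$, and $m=0$ for $t>1$. Theorem 2.2 applies with

$$V(\varepsilon)=\frac1\pi\int_0^1\Big(\frac{\log(1/\varepsilon)}{2\gamma t}\Big)^{1/(2k)}dt.\qquad\square$$

For the second-order upwind difference, $f(\zeta)=(1-\zeta)+\frac12(1-\zeta)^2$, we have $k=2$ and $\gamma=\frac14$. Hence

$$N(\varepsilon)\sim\frac4{3\pi}\big(2\log(1/\varepsilon)\big)^{1/4}n^{3/4}.$$
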